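# A Square-Root Law for Error Propagation in Life-Long Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

In life-long matrix completion, the $n$ columns of a noisy rank-$r$ matrix arrive one at a time. A few are read in full, and the others are completed from sampled entries. In the worst order, the noise in the stored columns is amplified exponentially in $r$. We ask how far it is amplified when the matrix is arbitrary but the order is random.

We show that the usual threshold rule, with threshold $\gamma$, builds a dictionary of $r$ columns with smallest singular value at least $(\gamma/r)^{O(\sqrt{r\log n})}$. The worst order gives about $\gamma^{r-1}$. With noise $\epsilon$ per column and $r+j-1$ full reads, we obtain an algorithm whose error scales as $\epsilon^{\Omega(\beta)}$, where
$$\beta=\max\Big\{\frac jr,\ \sqrt{\frac{j}{r\ln(en/r)}}\Big\}.$$
No algorithm improves this exponent by more than a constant factor once $j$ exceeds roughly $r^{1/3}$. If the order is random only up to a constant bias, the exponent is optimal down to $j$ of order $\log r$.

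## 1 Introduction

A life-long learner reuses its solutions to earlier tasks, and so it inherits their errors. Balcan and Zhang [BZ16], building on [KS14, BBV15], studied this effect in matrix completion. Their learner keeps a dictionary of fully measured columns. When a column arrives, it samples a few entries and tests whether the column is close to the span of the dictionary. It then either completes the column or measures and stores it.

Full measurements are the expensive step. In a recommendation system, each one asks every user about an item. At least $r$ of them are needed in general, so one would like to know what accuracy is possible with $r$ or slightly more. Theorem 1 of [BZ16] states that $r$ suffice for an error proportional to $\sqrt\epsilon$. We show below that this statement is false.

The simplest obstruction is a chain of columns arriving in one particular order. Such an order is unlikely when columns are drawn independently from a population. This raises the question we study: *how far does error propagate when the columns arrive in random order?*

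**Our Contributions:**

- We prove that in random order the dictionary has a subexponential condition number, for every set of columns (Theorem 1). To our knowledge, earlier bounds for this rule were exponential.
- We give an algorithm that uses $r+j-1$ full reads and $O(\mu_0r\log r)$ samples per column, and has error exponent $\Omega(\beta)$ (Theorem 3). The known volume arguments give an exponent of order $j/r$.
- We prove a matching lower bound for all algorithms when $j=\tilde\Omega(r^{1/3})$ (Theorem 4). In particular, random order does not restore the $\sqrt\epsilon$ guarantee.
- We extend both bounds to orders with a bounded adversarial bias. There they match for $j=\Omega(\log r)$, and up to logarithmic factors for smaller $j$ (Theorem 7).

For exactly uniform order and $j$ below about $r^{1/3}$, our bounds do not match. Table 1 shows the gap.

## 2 Preliminaries

**Notations:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf M_{:t}$ for column $t$ of $\mathbf M$, and $\mathbf e_t$ for a standard basis vector. A matrix $\mathbf Y$ with $N$ columns has singular values $\sigma_1\ge\dots\ge\sigma_N$. The product of the $j$ smallest is denoted by $\pi_j(\mathbf Y)$. Throughout,
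$$\Lambda=\ln(en/r),\qquad \beta=\max\{j/r,\ \sqrt{j/(r\Lambda)}\}.$$

### 2.1 Problem Setup

**Noise Model:** The input is $\mathbf M=\mathbf L+\mathbf E\in\mathbb R^{m\times n}$. The matrix $\mathbf L$ has rank $r$ and unit columns. The columns of $\mathbf E$ are arbitrary vectors of norm at most $\epsilon$, where $\epsilon>0$.

**Incoherence:** The column space $\mathbf U$ of $\mathbf L$ satisfies $\max_i\|\mathcal P_{\mathbf U}\mathbf e_i\|^2\le\mu_0r/m$. Nothing is assumed about the row space.

**Sampling Model:** When a column arrives, the learner may query $d$ of its entries, and may also read it in full. It must output an estimate $\widehat{\mathbf M}_{:t}$ before the next column arrives. Its error is $\max_t\|\widehat{\mathbf M}_{:t}-\mathbf L_{:t}\|$. We write the budget of full reads as $r+j-1$, so $j=1$ is the setting of [BZ16].

**Arrival Order:** The pair $(\mathbf L,\mathbf E)$ is fixed, and its columns arrive in uniformly random order. Independent and identically distributed columns are covered by conditioning on the multiset drawn.

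## 3 Main Results

We first analyze the dictionary alone and then turn to completion.

### 3.1 Error Propagation in the Dictionary

The *threshold rule* scans vectors of norm at most $1$. It keeps a vector if its distance from the span of those already kept exceeds $\gamma$. Suppose the $N$ kept vectors are each within $\epsilon$ of $\mathbf U$. Then every unit vector in their span is within $\sqrt N\epsilon/\sigma_N$ of $\mathbf U$. Thus the small singular values control error propagation.

In a bad order they are exponentially small, as in Kahan's classical example [Kah66]. Let
$$\mathbf y_1=\mathbf e_1,\qquad \mathbf y_i=\cos\phi\,\mathbf e_{i-1}+\sin\phi\,\mathbf e_i\quad(2\le i\le N).$$
Each vector makes angle $\phi$ with the span of its predecessors. The vector with coordinates $(-\tan\phi)^{N-i}$ is orthogonal to $\mathbf y_2,\dots,\mathbf y_N$, so $\sigma_N\le\tan^{N-1}\phi$.

Now take $N=4$ and $\phi=\sqrt{80\epsilon}$, and rotate $\mathbf y_1$ by the angle $\epsilon$ towards $\mathbf e_5$. In $\mathbb R^5$, the normal of the span changes from $\mathbf e_5$ to a vector that tends to $\mathbf e_4$ as $\epsilon\to0$, because $\tan^3\phi/\tan\epsilon\to0$. This contradicts Lemma 2 of [BZ16], which bounds the change by $O(\sqrt\epsilon)$. The induction there follows [BBV15, Lemma 3]. It adds the newest vector to a fixed subspace, after which the earlier vectors need no longer be separated.

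#### 3.1.1 Conditioning Guarantee

**Theorem 1 (Conditioning in Random Order).** *Present $n$ vectors of norm at most $1$ to the threshold rule in uniformly random order. Fix $0<\gamma,\delta<1$ and $1\le j\le N\le n$, and put*
$$A=4(N/j)^{1/4},\qquad H=\min\Big\{N,\ 13\sqrt{jN\ln(en/N)}+\ln(1/\delta)\Big\}.$$
*With probability at least $1-\delta$, either fewer than $N$ vectors are kept, or the matrix $\mathbf Y$ of the first $N$ kept vectors satisfies*
$$\pi_j(\mathbf Y)\ge(\gamma/A)^H.$$

**Proof of Theorem 1.** Let $\mathbf y_1,\mathbf y_2,\dots$ be the kept vectors. Let $S_t$ be the span of the first $t$, and put $\rho_t=\operatorname{dist}(\mathbf y_t,S_{t-1})>\gamma$.

A matrix with $s$ columns of norm at most $1$ has $\sum_k\sigma_k^2\le s$. By the AM–GM inequality, it satisfies
$$\sigma_1\cdots\sigma_{s-i}\le e^{i/2}\qquad(0\le i\le s).\tag{1}$$
The product of all singular values of $\mathbf Y$ is $\prod_t\rho_t$. Hence $\pi_j(\mathbf Y)\ge e^{-j/2}\gamma^N\ge(\gamma/A)^N$ in every order. This is the standard volume argument.

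To improve it, we show that a kept vector is harmful only if its distance from the span fell *shortly before* it was kept.

**Lemma 2.** *Divide $\{1,\dots,N\}$ into $W$ intervals, called windows, of length at most $s$. Let $b(t)$ be the last index before the window of $t$, and put $\bar\rho_t=\operatorname{dist}(\mathbf y_t,S_{b(t)})$. Then*
$$\pi_j(\mathbf Y)\ge\Big(\frac{\gamma}{\sqrt e\,(1+\sqrt{s/j})}\Big)^{jW}\prod_{t=1}^N\frac{\rho_t}{\bar\rho_t}.$$

*Proof.* Write $\mathbf Y=\mathbf Q\mathbf R$, where $\mathbf Q$ has orthonormal columns and $\mathbf R$ is upper triangular with diagonal $(\rho_t)$. Let $\Phi$ denote the product of the $j$ largest singular values. It is the norm of the $j$-th exterior power, so it is submultiplicative. Also $\pi_j(\mathbf Y)=1/\Phi(\mathbf R^{-1})$.

Let $\mathbf R_k$ be the identity matrix with the columns of window $k$ replaced by those of $\mathbf R$. Then $\mathbf R=\mathbf R_W\cdots\mathbf R_1$. Omitting a trailing identity block, we can write
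$$\mathbf R_k=\begin{pmatrix}\mathbf I&0\\0&\mathbf C\end{pmatrix}\begin{pmatrix}\mathbf I&0\\0&\operatorname{diag}(\bar\rho_t)\end{pmatrix}\begin{pmatrix}\mathbf I&\mathbf T\\0&\mathbf I\end{pmatrix}.$$
Here $\|\mathbf T\|_F^2\le s$, the matrix $\mathbf C$ has unit columns, and $\det\mathbf C$ is the product of $\rho_t/\bar\rho_t$ over the window.

We bound $\Phi$ on the inverse of each factor.

- The first gives at most $e^{j/2}/\det\mathbf C$, by (1).
- The second gives at most $\gamma^{-j}$.
- The third gives at most $\prod_{i\le j}(1+\sigma_i(\mathbf T))\le(1+\sqrt{s/j})^j$.

Multiplying over the windows proves the lemma. ∎

We next choose the windows. Put $\Lambda'=\ln(en/N)$ and $G=\sqrt{jN\Lambda'}$. We may assume $j\Lambda'\le N$, since otherwise $H=N$. Let $h=\lfloor\sqrt{N/(j\Lambda')}\rfloor\ge1$. Counting backwards from $N$, give the $i$-th window length $j\min(i,h)$, and truncate the earliest one if necessary. Then
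$$jW\le jh+N/h\le3G,\qquad \sqrt e\,(1+\sqrt h)\le A.\tag{2}$$
Let $s(t)$ be the length of the window containing $t$. For $i\ge2$ we have $\min(i,h)^2\le4\sum_{i'<i}\min(i',h)$. Therefore
$$s(t)\le\min\{jh,\ 2\sqrt{j(N-t)}\}\qquad(t\le N-j).\tag{3}$$

It remains to bound the product in Lemma 2. Let $\mathcal A_t$ be the set of input vectors at distance more than $\gamma$ from $S_{t-1}$, counted with multiplicity, and put $n_t=|\mathcal A_t|$. Once one of these sets is empty, all later ones are taken to be empty. When $\mathbf y_{t-1}$ is kept, no member of $\mathcal A_t$ has yet arrived. So, given the past, $\mathbf y_t$ is uniform on $\mathcal A_t$.

For $\mathbf x\in\mathcal A_t$, define
$$g_t(\mathbf x)=\frac1{\ln(1/\gamma)}\ln\frac{\operatorname{dist}(\mathbf x,S_{b(t)})}{\operatorname{dist}(\mathbf x,S_{t-1})}\in[0,1].$$
Every input vector satisfies
$$\sum_{t:\,\mathbf x\in\mathcal A_t}\frac{g_t(\mathbf x)}{s(t)}\le1.\tag{4}$$
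Indeed, a window contributes at most the largest value of $g_t(\mathbf x)$ in it. These values measure the decrease of $\ln\operatorname{dist}(\mathbf x,S_t)$ over disjoint periods, throughout which the distance lies in $(\gamma,1]$.

Call $t$ *active* if $t\le N-j$ and $n_t>N-t$. This is determined before $\mathbf y_t$ is drawn. If $N$ vectors are kept, every $t\le N-j$ is active. Put $z_t=g_t(\mathbf y_t)$ for active $t$, and $z_t=0$ otherwise.

Let $f(k)=\min\{jh/k,\ 2\sqrt{j/k}\}$, which is decreasing in $k$. By (3), every active $t$ has $1/n_t\le f(n_t)/s(t)$. The sets $\mathcal A_t$ are nested, so on each run we can number the inputs $\mathbf x_1,\dots,\mathbf x_n$ to make every $\mathcal A_t$ an initial segment. Then $\mathbf x_k\in\mathcal A_t$ implies $f(n_t)\le f(k)$. By (4), on every run,
$$\sum_t\mathbb E[z_t\mid\text{past}]\le\sum_{k=1}^nf(k)\sum_{t:\,\mathbf x_k\in\mathcal A_t}\frac{g_t(\mathbf x_k)}{s(t)}\le4\sqrt{jN}+jh\ln\frac nN\le5G.\tag{5}$$

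Since $e^z\le1+(e-1)z$ on $[0,1]$, the partial products of
$$\exp\big(z_t-(e-1)\mathbb E[z_t\mid\text{past}]\big)$$
form a supermartingale. By Markov's inequality and (5), $\sum_tz_t\le9G+\ln(1/\delta)$ with probability at least $1-\delta$.

The last $j$ indices add at most $j\le G$ to $\sum_tg_t(\mathbf y_t)$. So on this event, if $N$ vectors are kept,
$$\prod_t\rho_t/\bar\rho_t\ge\gamma^{10G+\ln(1/\delta)}.$$
Lemma 2 and (2) complete the proof. ∎

For constant $\gamma$ and $j=1$, Theorem 1 replaces a condition number of $\exp(\Theta(N))$ by $\exp(O(\sqrt{N\log n}\,\log N))$.

We compare this with earlier work. Volume arguments underlie the analysis of weak greedy algorithms by DeVore, Petrova and Wojtaszczyk [DPW13]; see also [Gil26] for pivoted QR and LU. They hold for every admissible choice of pivots, so for the threshold rule they cannot improve on the example above. Adaptive sampling and randomly pivoted Cholesky [DV06, CETW25] use random pivots, but need the residuals of all columns at each step. Smoothed analyses of elimination, such as [Urs26], randomize the entries of the matrix. Theorem 1 randomizes only the order.

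### 3.2 Completion under Bounded Deterministic Noise

We modify the algorithm of [BZ16] in two ways. First, the sampled rows are drawn only once, so the test is exactly a threshold rule. Second, the test penalizes large coefficients, in the manner of online ridge leverage scores [CMP16]. This controls the noise in the rows that were not sampled.

> **Algorithm 1: Life-Long Matrix Completion in Random Order**
>
> **Input:** Columns arriving over time; parameters $d,\lambda,\eta$.
>
> **Initialize:** Let the dictionary $\mathbf B$ be empty. Draw $d$ row indices uniformly with replacement. Let $\mathbf\Pi$ be the restriction to these rows, multiplied by $\sqrt{m/d}$.
>
> **For** each arriving column $\mathbf M_{:t}$:
>
> 1. Compute $\Delta_t^2=\min_{\mathbf c}\ \|\mathbf\Pi(\mathbf M_{:t}-\mathbf B\mathbf c)\|^2+\lambda^2(1+\|\mathbf c\|^2)$ and its minimizer $\mathbf c$.
> 2. If $\Delta_t>\eta$, read $\mathbf M_{:t}$ in full, append it to $\mathbf B$, and output it.
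> 3. Otherwise, output $\mathbf B\mathbf c$.

#### 3.2.1 Upper Bound

**Theorem 3 (Robust Recovery in Random Order).** *Let $1\le j\le r$ and $N=r+j\le n$, and take $A,H$ from Theorem 1. Suppose $\lambda:=\epsilon\sqrt{n/\delta}\le1$. Set $\eta=3A\lambda^{j/H}$ and $d\ge8\mu_0r\ln(2r/\delta)$. With probability at least $1-3\delta$, Algorithm 1 reads at most $r+j-1$ columns in full and*
$$\max_t\|\widehat{\mathbf M}_{:t}-\mathbf L_{:t}\|\le48\,(N/j)^{1/4}\big(\epsilon\sqrt{n/\delta}\big)^{j/H}.$$
*If $\ln(1/\delta)\le\sqrt{jr\Lambda}$, then $j/H\ge\beta/20$.*

**Proof of Theorem 3.** We have $\mathbb E\|\mathbf\Pi\mathbf E\|_F^2=\|\mathbf E\|_F^2\le n\epsilon^2$. By Markov's inequality and Fact A in the appendix, with probability at least $1-2\delta$,
$$\|\mathbf\Pi\mathbf E\|\le\lambda,\qquad \tfrac12\|\mathbf u\|^2\le\|\mathbf\Pi\mathbf u\|^2\le2\|\mathbf u\|^2\quad\text{for all }\mathbf u\in\mathbf U.$$
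These events do not involve the order. Fix such a $\mathbf\Pi$, and note that also $\|\mathbf E\|\le\lambda$.

We first count the full reads. Before shuffling, attach to column $t$ the vector
$$\mathbf x_t=\tfrac13(\mathbf\Pi\mathbf M_{:t},\ \lambda\mathbf e_t)\in\mathbb R^{d+n}.$$
It has norm at most $1$. On arrival, its distance from the span of the vectors attached to the dictionary is $\Delta_t/3$. So the algorithm runs the threshold rule with $\gamma=A\lambda^{j/H}$. If $\gamma\ge1$, it reads nothing.

Any $N$ of these vectors form a matrix within operator distance $\sqrt2\lambda/3$ of a matrix of rank at most $r$. For such a matrix, $\pi_j<\lambda^j=(\gamma/A)^H$. By Theorem 1, fewer than $N$ columns are read, with probability at least $1-\delta$.

We now bound the error. A column that is read has error at most $\epsilon\le\eta$. For any other column, write $\mathbf M_{:t}-\mathbf B\mathbf c=\mathbf M\mathbf v$ with $\|\mathbf v\|^2=1+\|\mathbf c\|^2$. The test gives $\|\mathbf\Pi\mathbf M\mathbf v\|\le\eta$ and $\lambda\|\mathbf v\|\le\eta$. Hence $\|\mathbf\Pi\mathbf L\mathbf v\|\le2\eta$, and
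$$\|\mathbf L_{:t}-\mathbf B\mathbf c\|\le\|\mathbf L\mathbf v\|+\|\mathbf E\|\|\mathbf c\|\le(2\sqrt2+1)\eta\le4\eta.$$
The last assertion holds because then $H\le\min\{2r,\ 20\sqrt{jr\Lambda}\}$. ∎

Neither $d$ nor the error depends on $m$. The bound $H\le N$ holds in every order, and it gives the exponent $j/(r+j)$ of the volume argument. Cao, Liu and Vempala [CLV22] use a volume argument for life-long learning of halfspaces. They reach an error linear in the noise by storing a logarithmic factor more than $r$ features. Theorem 3 concerns budgets close to $r$, where random order multiplies the exponent by about $\sqrt{r/(j\Lambda)}$.

**Table 1.** The best exponent of $\epsilon$ in the error, as $\epsilon\to0$. The last column takes $n$ polynomial in $r$.

| Arrival order | $r+j-1$ full reads, $j\le r/100$ | $r$ full reads |
|---|---|---|
| Adversarial | $\Theta(j/r)$ | $\Theta(1/r)$ |
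| Nearly random | $\Theta(\beta)$ for $j\ge\ln(400r)$ | $\tilde\Theta(r^{-1/2})$ |
| Uniformly random | $\Theta(\beta)$ for $j=\tilde\Omega(r^{1/3})$ | between $\tilde\Omega(r^{-1/2})$ and $\tilde O(r^{-1/3})$ |

#### 3.2.2 Lower Bound

The lower bound applies to all randomized algorithms. They may choose entries adaptively, and may read columns that the threshold rule would skip.

**Theorem 4 (Lower Bound on the Error Exponent).** *Let $n\ge400r$, $d\ge1$, and*
$$11\,r^{1/3}\ln^{2/3}(40r)\le j\le r/100.$$
*Put $m=2nd(n+r)$ and $\mu_0=6+4\ln(100m)/r$. Let $\epsilon$ be sufficiently small in terms of $n,r,j$. For every algorithm with $d$ queries per column and $r+j-1$ full reads, there is an instance on which, in uniformly random order, its error is at least $\epsilon^{12\beta}$ with probability at least $1/3$.*

**Proof of Theorem 4.** We replace each link of the chain in Section 3.1 by a large class of columns, and let the class frequencies impose the order. Staggering the times at which classes fill up is an idea from the parallel search lower bound of Karp, Upfal and Wigderson [KUW88], where a cube root also appears.

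Let $w=\lceil4r\beta\rceil$ and $D=\lfloor r/w\rfloor$. The hypotheses give
$$4j\le w\le5\sqrt{jr},\qquad w^2\ge16jr/\Lambda,\qquad D\ge\max\{5,\ 1/(6\beta)\}.$$
Split $\mathbb R^r$ into orthogonal subspaces $V_1,\dots,V_D$. Their dimensions are $w_1\in[w,2w)$ and $w_2=\dots=w_D=w$. Put $V_{D+1}=\{0\}$ and $\gamma=\epsilon^{1/D}$.

Each position $t$ in the stream has a class in $\{1,\dots,D\}$. If its class is $i$, draw independent standard Gaussian vectors $\mathbf a_t\in V_i$ and $\mathbf b_t\in V_{i+1}$, and set
$$\boldsymbol\ell_t=\frac{\mathbf a_t+\gamma\mathbf b_t}{\|\mathbf a_t+\gamma\mathbf b_t\|},\qquad \mathbf x_t=(\boldsymbol\ell_t,\ \epsilon\mathbf e_t)\in\mathbb R^{r+n}.$$
Call the class sequence *staggered* if there are positions $t_1\le\dots\le t_D\le n$ with the following property. Among the first $t_i$ positions, class $i$ occurs at least $w_i+j$ times, and each later class occurs at most $w-j$ times.

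For $F\subseteq[n]$, let $W_t^F=\operatorname{span}\{\mathbf x_u:u\in F,\ u\le t\}$. We first show that no small set of reads can keep up with a staggered stream.

**Lemma 5.** *Fix a staggered class sequence. Almost surely, every $F$ with $|F|<r+j$ satisfies*
$$\liminf_{\gamma\to0}\ \gamma^{-1}\max_t\operatorname{dist}\big((\boldsymbol\ell_t,0),W_t^F\big)>0.$$

*Proof.* There are finitely many sets $F$, so we may fix one. Let $f_i$ be the number of its elements of class $i$. Suppose that all the distances are $o(\gamma)$ along some sequence $\gamma\to0$.

Let $\mathbf P_t(\gamma)$ be the orthogonal projector onto the complement of $\operatorname{span}\{\mathbf a_u+\gamma\mathbf b_u:u\in F,\ u\le t\}$. For small $\gamma>0$ it is a bounded rational function of $\gamma$. It therefore has an expansion $\mathbf P_t^0+\gamma\mathbf P_t^1+O(\gamma^2)$. The limit spaces $C_t=\ker\mathbf P_t^0$ increase with $t$, and $\dim C_t\le|F\cap[t]|$.

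Dropping the last $n$ coordinates, our assumption gives $\mathbf P_t(\gamma)(\mathbf a_t+\gamma\mathbf b_t)=o(\gamma)$ along the sequence. Hence
$$\mathbf a_t\in C_t,\qquad \mathbf P_t^1\mathbf a_t+\mathbf P_t^0\mathbf b_t=0\qquad\text{for all }t.\tag{6}$$

*Step 1: the early classes use too many reads.* We show by induction that
$$f_1+\dots+f_i\ge w_1+\dots+w_i+j\qquad(1\le i<D).\tag{7}$$
If $F$ contains every position of class $i$ up to $t_i$, then $f_i\ge w_i+j$, and (7) follows.

Otherwise, some $t\le t_i$ of class $i$ lies outside $F$. Then $\mathbf b_t$ is independent of $\mathbf a_t$, $\mathbf P_t^0$ and $\mathbf P_t^1$. Outside a null event, (6) therefore forces $V_{i+1}\subseteq C_t$.

By (6), the space $C_{t_i}$ also contains every $\mathbf a_u$ with $u\le t_i$. Those of classes $1,\dots,i$ span $V_1\oplus\dots\oplus V_i$. Those of classes above $i+1$ are linearly independent and lie in the later subspaces. Comparing dimensions, $F\cap[t_i]$ has at least $w_1+\dots+w_{i+1}$ elements of classes at most $i+1$. At most $w-j$ of them have class $i+1$, which proves (7).

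Since $|F|<r+j$, we conclude that
$$f_i+\dots+f_D<w_i+\dots+w_D\qquad(2\le i\le D).\tag{8}$$

*Step 2: the read columns nearly miss a direction.* For $2\le i\le D$, let $T_i$ be the space of vectors $\mathbf v=\mathbf v_i+\dots+\mathbf v_D$, with $\mathbf v_l\in V_l$, that are orthogonal to $\mathbf a_u+\mathbf b_u$ for every $u\in F$ of class at least $i$. We claim that almost surely one of the following holds:

- (a) some $T_i$ contains a vector $\mathbf v\ne0$ with $\mathbf v_i=0$;
- (b) $T_2$ contains a vector $\mathbf v$ with $\mathbf v_D\ne0$.

Suppose (a) fails. By (8), $T_D\ne\{0\}$. Assume inductively that $T_{i+1}$ contains a vector with $\mathbf v_D\ne0$, where $i\ge2$. The space $V_i\oplus T_{i+1}$ projects injectively into $V_i\oplus V_{i+1}$, and it depends only on classes above $i$. So the $f_i$ constraints of class $i$ act on it as independent nondegenerate Gaussian functionals. Its dimension exceeds $f_i$, by (8).

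The common kernel $T_i$ is thus a uniformly random subspace of positive dimension, for a suitable inner product. Almost surely it is not contained in the proper subspace $\{\mathbf v_D=0\}$. This proves the claim.

Take $\mathbf v$ from (a) or (b), and let $\boldsymbol\theta$ be the unit vector proportional to $\sum_l\gamma^{D-l}\mathbf v_l$. For $u\in F$ of class at least $2$, we have $\langle\boldsymbol\theta,\boldsymbol\ell_u\rangle=0$. For class $1$, this inner product is zero in case (a) and $O(\gamma^{D-1})$ in case (b). Since $\epsilon=\gamma^D$, the vector
$$\Big(\boldsymbol\theta,\ -\epsilon^{-1}\sum_{u\in F}\langle\boldsymbol\theta,\boldsymbol\ell_u\rangle\mathbf e_u\Big)$$
has norm $O(1/\gamma)$. It is orthogonal to every $W_t^F$.

The vectors $\mathbf a_t$ span $\mathbb R^r$, so $\max_t|\langle\boldsymbol\theta,\boldsymbol\ell_t\rangle|$ stays bounded away from zero. One of the distances is therefore $\Omega(\gamma)$, a contradiction. ∎

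We next show that independent draws produce a staggered sequence.

**Lemma 6.** *There is a distribution on the classes for which $n$ independent draws are staggered with probability at least $0.89$.*

*Proof.* Let $q=(w+2j)/(w-2j)$ and $\tau_i=q^i$. Let the classes arrive by independent Poisson processes $N_i$ with rates
$$\nu_1=2(w+2j)/\tau_1,\qquad \nu_i=(w+2j)/\tau_i\quad(i\ge2).$$
The successive class labels are independent and identically distributed. Since $\ln q\le8j/w$, the total rate $\nu=\sum_i\nu_i$ satisfies
$$\nu\tau_D\le3wDq^D\le3r\exp(8jr/w^2)\le3\sqrt{ern}\le n/4.\tag{9}$$

For all $i$ we have $w_i+2j\le\nu_i\tau_i\le3w$, and for $i\ge2$ we have $\nu_i\tau_{i-1}=w-2j$. So the sequence is staggered if at most $n$ arrivals occur by time $\tau_D$ and
$$|N_i(\tau)-\nu_i\tau|\le j\qquad\text{for all }i\text{ and }\tau\in\{\tau_{i-1},\tau_i\}.\tag{10}$$
By Fact B, the first condition fails with probability at most $0.01$. The second fails with probability at most
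$$4D\exp\big(-j^2/(7w)\big)\le4r\exp\big(-j^{3/2}/(35\sqrt r)\big)\le0.1.\qquad∎$$

Call the stream *hard* if the $\boldsymbol\ell_t$ span $\mathbb R^r$ and, for every $F$ with $|F|<r+j$, some $t$ satisfies
$$\operatorname{dist}\big((\boldsymbol\ell_t,0),W_t^F\big)\ge2\gamma^2.\tag{11}$$
By Lemmas 5 and 6, the stream is hard with probability at least $0.8$ for all small $\gamma$.

Finally, we embed the stream so that sampled entries cannot replace full reads. Let $J=2nd$, and let $\mathbf O_1,\dots,\mathbf O_J$ be independent Haar orthogonal matrices of order $r+n$. Stack them and divide by $\sqrt J$ to obtain an isometry $\mathbf Z:\mathbb R^{r+n}\to\mathbb R^m$. Set
$$\mathbf L_{:t}=\mathbf Z(\boldsymbol\ell_t,0),\qquad \mathbf M_{:t}=\mathbf Z\mathbf x_t.$$
The clean columns have norm $1$ and the noise columns have norm $\epsilon$. By Fact C, the subspace $\mathbf Z(\mathbb R^r\times\{0\})$ is $\mu_0$-incoherent with probability at least $0.99$.

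Fix a hard stream and the algorithm's coins. Let $F$ be the set of columns it reads, and let $t$ be the first position satisfying (11). Let $I\subseteq[J]$ be the set of blocks in which it has queried individual entries up to position $t$. Then $|I|\le J/2$.

Partition the choices of $(\mathbf O_1,\dots,\mathbf O_J)$ into finitely many cells according to $(t,\ F\cap[t],\ I)$. For a given cell, let $\mathbf\Sigma$ be the reflection that fixes $W_t^F$ and negates its orthogonal complement. Replace $\mathbf O_k$ by $\mathbf O_k\mathbf\Sigma$ for every $k\notin I$.

This involution preserves Haar measure and changes nothing the algorithm has seen up to position $t$. So it maps the cell to itself and preserves $\widehat{\mathbf M}_{:t}$. By (11), it moves $\mathbf L_{:t}$ by at least $2\sqrt2\gamma^2$. On at least half of each cell, the error therefore exceeds $\gamma^2=\epsilon^{2/D}\ge\epsilon^{12\beta}$.

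With probability at least $0.4-0.01$, the instance is valid and the algorithm has this error. The pairs $(\mathbf L_{:t},\mathbf M_{:t})$ are exchangeable, so their law is a mixture of uniformly shuffled fixed instances. One valid instance in the mixture has failure probability at least $1/3$. ∎

Theorem 4 also shows that the order of $H$ in Theorem 1 is optimal in this range, since a smaller $H$ would improve Theorem 3.

An algorithm with $r$ full reads meets every larger budget. Taking the smallest admissible $j$, its exponent is $O((\ln r/r)^{1/3})$, which is below $1/2$ for large $r$. In Theorem 4, $m$ does not depend on $\epsilon$, and $\mu_0$ grows only logarithmically with $d$. So the guarantee of $r$ full reads and error $O(\frac md\sqrt{r\epsilon})$, stated in [BZ16] and again in [Ram22], cannot be met by any algorithm, even in random order.

Lemma 5 uses only $w\ge j$ and $D\ge2$. An adversary can take $w=j$ and present the classes one after another. This gives the bound $O(j/r)$ in the first row of Table 1.

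#### 3.2.3 Extension to Nearly Random Order

Real streams are seldom perfectly shuffled. In the spirit of Santha and Vazirani [SV86], call an order *$\kappa$-random* if, given any history, the probabilities that the remaining columns come next differ by a factor of at most $\kappa$. An adversary may choose these probabilities adaptively. In this model the square-root law holds almost down to $j=1$.

**Theorem 7 (Nearly Random Order).** *Theorems 1 and 3 hold for $\kappa$-random orders, with $13\kappa$ and $20\kappa$ in place of $13$ and $20$. Conversely, for all $\ln(400r)\le j\le r/100$, the conclusion of Theorem 4 holds for some $8$-random order.*

**Proof of Theorem 7.** In a $\kappa$-random order, each member of $\mathcal A_t$ is kept next with probability at most $\kappa/n_t$. This multiplies (5) by $\kappa$, and nothing else in the upper bounds changes.

For the lower bound we only need to replace Lemma 6. Keep its notation. Give class $i$ a population of $p_i=n\nu_i/\nu$ columns, rounded up or down so that the total is $n$. By (9), $p_i\ge4(w_i+j)$.

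Run the arrivals in continuous time, and put $X_i(\tau)=N_i(\tau)-\nu_i\tau$. Until class $i$ has had $w_i+j$ arrivals, give it total rate $2\nu_i$ when $X_i<0$ and $\nu_i/2$ otherwise. This rate is shared equally among its remaining columns. Afterwards, give each of its columns rate $\nu/n$.

During the first stage, between $3p_i/4$ and $4p_i/3$ columns of the class remain. So every column always has a rate between $3\nu/(8n)$ and $8\nu/(3n)$, and the order is $8$-random.

The required counts at the times $\tau_i$ depend only on the first $w_i+j$ arrivals of each class. We may therefore verify (10) as if the first stage never ended.

- The drift of $e^{X_i}$ is negative when $X_i\ge0$, since $(e-1)/2<1$. Otherwise it is at most $3\nu_i$.
- The drift of $e^{-X_i}$ is negative when $X_i<0$, since $2(1-1/e)>1$. Otherwise it is at most $\nu_i$.

Hence $\mathbb E\,e^{\pm X_i(\tau)}\le1+3\nu_i\tau\le10w$ for $\tau\le\tau_i$. By Markov's inequality, (10) fails with probability at most $40re^{-j}\le0.1$.

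The order is independent of the Gaussian vectors and of $\mathbf Z$. Lemma 5 and the reflection argument therefore apply unchanged, and averaging gives a fixed instance. ∎

## 4 Conclusions

Random order reduces the number of steps over which error compounds from about $r$ to at most about $\sqrt{r\log n}$. With $r+j-1$ full reads, the best error exponent is of order $\max\{j/r,\sqrt{j/(r\Lambda)}\}$ over the ranges in Table 1.

Two questions remain. For exactly uniform order and exactly $r$ full reads, we place the exponent only between about $r^{-1/2}$ and $r^{-1/3}$. By Theorem 7, a polynomially better guarantee would have to rely on exact uniformity. In addition, our upper bounds hold at each noise level, while the lower bounds are proved only for sufficiently small $\epsilon$.

## References

- [BBV15] M.-F. Balcan, A. Blum, S. Vempala. Efficient representations for life-long learning and autoencoding. COLT 2015. arXiv:1411.1490.
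- [BZ16] M.-F. Balcan, H. Zhang. Noise-tolerant life-long matrix completion via adaptive sampling. NIPS 2016. arXiv:1612.00100.
- [CETW25] Y. Chen, E. Epperly, J. Tropp, R. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.*, 2025.
- [CLV22] X. Cao, W. Liu, S. Vempala. Provable lifelong learning of representations. AISTATS 2022. arXiv:2110.14098.
- [CMP16] M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX 2016.
- [DG03] S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.
- [DPW13] R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 2013.
- [DV06] A. Deshpande, S. Vempala. Adaptive sampling and fast low-rank matrix approximation. RANDOM 2006.
- [Gil26] M. A. Gilles. Convergence rates for pivoted QR and LU. arXiv:2607.26863.
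- [Kah66] W. Kahan. Numerical linear algebra. *Canad. Math. Bull.*, 1966.
- [KS14] A. Krishnamurthy, A. Singh. On the power of adaptivity in matrix completion and approximation. arXiv:1407.3619.
- [KUW88] R. Karp, E. Upfal, A. Wigderson. The complexity of parallel search. *J. Comput. Syst. Sci.*, 1988.
- [Ram22] I. Ramazanli. Adaptive noisy matrix completion. arXiv:2203.08340.
- [SV86] M. Santha, U. Vazirani. Generating quasi-random sequences from semi-random sources. *J. Comput. Syst. Sci.*, 1986.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [Urs26] J. Urschel. On the growth factor of random matrices. arXiv:2610.06785.

Statement numbers for [BBV15] and [BZ16] refer to the arXiv versions.

## Appendix: Concentration Results

**Fact A (matrix Chernoff bound, [Tro12, Theorem 1.1]).** Let $\mathbf S$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $L$, with $\mathbb E\,\mathbf S=\mathbf I$. Then $\frac12\mathbf I\preceq\mathbf S\preceq2\mathbf I$ with probability at least $1-2re^{-1/(8L)}$. We apply this to the sampled rows of an orthonormal basis of $\mathbf U$, with $L=\mu_0r/d$.

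**Fact B (Poisson tails).** If $X$ is Poisson with mean $a$, then for $x>0$,
$$\Pr[|X-a|\ge x]\le2\exp\big(-x^2/(2(a+x))\big).$$

**Fact C ([DG03, Lemma 2.2]).** Let $\mathbf u$ be a uniform unit vector in $\mathbb R^Q$, with $r<Q$. For $\mu>1$,
$$\Pr\big[u_1^2+\dots+u_r^2\ge\mu r/Q\big]\le\exp\big(\tfrac r2(1-\mu+\ln\mu)\big).$$
For $\mu\ge6$, the right side is at most $e^{-\mu r/4}$.
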